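# Facets of the orientation model on trees: bounded color coefficients up to five colors, arbitrary ones from six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delle Donne and Marenco proposed their alternating spiral path inequalities as a description of the orientation-model coloring polytope of a path, and possibly of a tree. We determine for which numbers of colors the polytopes of trees can be described with bounded coefficients on the color variables. Scale these coefficients in a facet to coprime integers. Their absolute values are then at most 1 for three or four colors and at most 2 for five colors, and both bounds are attained. For six or more colors, every integer vector occurs among them. The tree realizing a vector has maximum degree three, has size linear in the encoding length of the vector, and does not depend on the number of colors. For every fixed number of colors from six on, the largest color coefficient over trees with at most $n$ vertices is $2^{\Theta(n)}$. In particular, the proposed family does not describe all trees.

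KEYWORDS: vertex coloring, orientation model, facet coefficients, trees.

## 1. Introduction

Let $G=(V,E)$ be a graph and let $C=\{0,\dots,k-1\}$ be a set of $k\ge3$ colors. The *orientation model* [1] records a proper coloring of $G$ by the color $x_v\in C$ of each vertex and by one binary variable per edge. We write $y_{vu}=1$ if $x_v<x_u$, with the convention $y_{uv}=1-y_{vu}$. The feasible solutions are the pairs $(x,y)\in C^V\times\{0,1\}^E$ such that

$$1\le x_v-x_u+k\,y_{vu}\le k-1\qquad\text{for all }uv\in E, \tag{1}$$

and $P_{\rm col}(G,C)$ is their convex hull.

Delle Donne and Marenco [2] introduced a path-lifting procedure for this polytope. Iterating it, they obtained the *alternating spiral path inequalities* (ASPI), whose color variables appear in the form $x_{v_0}-x_{v_1}+x_{v_2}-\cdots$. They conjectured that the ASPI describe the polytope of a path, and suggested that this might hold for trees too. We ask whether any family with small color coefficients can describe trees.

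For a tree $T$, the polytope $P_{\rm col}(T,C)$ is full-dimensional (Section 2). Each facet therefore has a defining inequality $\pi x+\mu y\le\alpha$ that is unique up to positive scaling. If $\pi\ne0$, we scale $\pi$ to have coprime integer entries and call it the *color vector* of the facet. Let $\Lambda(n,k)$ be the largest absolute value of an entry of a color vector, over all trees with at most $n$ vertices.

**Theorem 1.1.** *Let $n\ge2$.*

*i. If $k\in\{3,4\}$, then $\Lambda(n,k)=1$.*

*ii. If $k=5$, then $\Lambda(n,k)\le2$, with equality for $n\ge13$.*

*iii. If $k\ge6$, then $2^{\lfloor (n-5)/16\rfloor}\le\Lambda(n,k)\le(k-2)^{(n-1)/2}$.*

**Theorem 1.2.** *For every $b\in\mathbb Z^m$ there is a tree $T$ of maximum degree three, with $O\big(\sum_i\log(2+|b_i|)\big)$ vertices and with distinct vertices $t_1,\dots,t_m$, that has the following property. For every $k\ge6$, some facet of $P_{\rm col}(T,C)$ has a color vector $\pi$ with $\pi_{t_i}=b_i$ for all $i$.*

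Both constants in Theorem 1.2 are best possible. Five colors do not suffice, by Theorem 1.1. Degree two does not suffice, since color vectors of paths have entries in $\{0,\pm1\}$ for every $k$ (Proposition 3.2).

The closest earlier work is [2], whose explicit families have color coefficients $0,\pm1$ when their distinguished vertices are distinct. Large facet coefficients are known for other tractable problems, such as odd-red bipartite matching [5]. Qu and Lee [6] describe the facet normals of Minkowski sums of staircase simplices through zero-sum sets, and obtain exponential entries with three summands. Lemma 3.1 and Proposition 3.2 parallel their description and their general upper bound. Here the zero-sum sets are subtrees, and three sets per vertex still give bounded coefficients.

We write $[\,\cdot\,]$ for the truth value of a statement, $\mathbf 1_U$ for the indicator vector of a set $U$, and $\xi(U)=\sum_{v\in U}\xi_v$. From now on, $T=(V,E)$ is a tree with $n$ vertices.

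## 2. Timetables

Constraints (1) have the form of periodic scheduling constraints [7]. This suggests letting every vertex run cyclically through the colors and recording when it reaches each of them. The resulting extension is only a tool. Compact extensions on trees are well known [4], the use of threshold variables for monotone systems is standard [3], and a similar extension for list 3-coloring appears in [8, Theorem 12].

For each edge $uv$, fix $\delta_{uv},\delta_{vu}\in\{0,1\}$ with $\delta_{uv}+\delta_{vu}=1$. Any choice will do.

**Definition 2.1.** *A* timetable *is a family of functions $\tau_v:\mathbb Z\to\mathbb R$, $v\in V$, with $\tau_v(j+k)=\tau_v(j)+1$, such that*

$$\tau_v(j+1)-\tau_v(j)\ge0, \tag{2}$$

$$\tau_u(j)-\tau_v(j+1)+\delta_{uv}\ge0 \tag{3}$$

*for all $j$, all $v$, and all neighbors $u$ of $v$.*

Timetables form a polyhedron $R$ in the variables $\tau_v(0),\dots,\tau_v(k-1)$. Put $z_{v,j}=\tau_v(k)-\tau_v(j)$, so that $z_{v,0}=1$ and $z_{v,k}=0$. Define an affine map $\Phi(\tau)=(x,y)$ by

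$$x_v=\sum_{j=1}^{k-1}z_{v,j},\qquad y_{vu}=\tau_u(0)-\tau_v(0)+\delta_{uv}. \tag{4}$$

For $0\le j\le k-1$, the left-hand sides of (2) and (3) equal, respectively,

$$z_{v,j}-z_{v,j+1}\qquad\text{and}\qquad z_{v,j+1}-z_{u,j}+y_{vu}. \tag{5}$$

**Lemma 2.1.** *The feasible solutions are exactly the images of the integral timetables, and these timetables satisfy $z_{v,j}=[x_v\ge j]$ for $0\le j\le k$. Moreover, $\Phi(R)=P_{\rm col}(T,C)$.*

*Proof.* Let $(x,y)$ be feasible. As $T$ is a tree, there are integers $\tau_v(0)$ producing $y$ in (4). Put $\tau_v(j)=\tau_v(0)+[x_v<j]$ for $0\le j\le k$. Then $z_{v,j}=[x_v\ge j]$, and both expressions in (5) are nonnegative.

Conversely, an integral timetable has $z_{v,j}=[x_v\ge j]$ by (2). Taking $j=0$ in (3) gives $y_{vu}\ge0$. Taking $j=x_u$ gives $y_{vu}\ge1$ whenever $x_v\le x_u$. Since $y_{uv}+y_{vu}=1$, the image is feasible.

Finally, if $\tau\in R$, then $\lceil\tau-\theta\rceil$ is an integral timetable for every real $\theta$. Its average over $\theta\in[0,1)$ is $\tau$. □

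We call the pairs $(v,j)$, with $j$ taken modulo $k$, *nodes*. The nodes $(v,0)$ are *roots*. Each inequality (2) or (3) is a *link* between the two nodes occurring in it, and the link (3) is denoted by $\langle u,v,j\rangle$. The *blocks* of a timetable $\tau$ are the connected components of the graph formed by all nodes and the links that are tight at $\tau$. A block is *free* if it contains no root. For a block $K$ and $\xi\in\mathbb R^V$, put $\xi(K)=\sum_{(v,j)\in K}\xi_v$.

The direction space of the smallest face of $R$ containing $\tau$ consists of the vectors that are constant on every block. Let $d_K$ be the change in $\Phi$ when $\tau$ is lowered by one on $K$, and let $D$ be the span of the vectors $d_K$. Thus $D$ is the direction space of the image of that face. Note that $\sum_Kd_K=0$.

**Lemma 2.2.** *If no block of $\tau$ contains two roots, then $(\xi,\nu)\mapsto\xi$ is an isomorphism from $D^\perp\subseteq\mathbb R^V\times\mathbb R^E$ onto*

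$$\{\xi\in\mathbb R^V:\ \xi(K)=0\text{ for every free block }K\}.$$

*Proof.* If $K$ is free, then $(\xi,\nu)\cdot d_K=\xi(K)$. If $K$ contains the root $(v,0)$, then $d_K$ increases $y_{vu}$ by one for every neighbor $u$ of $v$, and changes no other edge variable.

Hence the $y$-parts of $d_K$ for the $n$ non-free blocks are the rows of an oriented incidence matrix of $T$. They span $\mathbb R^E$, and their only linear dependency is that they sum to zero. For given $\xi$, the equations $(\xi,\nu)\cdot d_K=0$ of these blocks thus have at most one solution $\nu$. They have one exactly when $(\xi,0)$ is orthogonal to the sum of these $d_K$. That sum is minus the sum over the free blocks, so this holds whenever $\xi(K)=0$ for all free $K$. □

Choose numbers $c_v$ with $c_u-c_v+\delta_{uv}=\frac12$ on every edge. Since $k\ge3$, the timetable $\tau_v(j)=c_v+j/k$ has no tight link. Lemma 2.2 gives $D^\perp=\{0\}$, so $P_{\rm col}(T,C)$ is full-dimensional.

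## 3. Upper bounds on color coefficients

### 3.1. Zero-sum subtrees

**Lemma 3.1.** *Let $\pi$ be the color vector of a facet of $P_{\rm col}(T,C)$. There is a family $\mathcal S$ of vertex sets of subtrees of $T$, with repetitions allowed, such that:*

*i. the vectors $\xi$ with $\operatorname{supp}\xi\subseteq\operatorname{supp}\pi$ and $\xi(U)=0$ for all $U\in\mathcal S$ are exactly the multiples of $\pi$;*

*ii. each vertex $v$ lies in at most $k-2$ members of $\mathcal S$, and in at most $k-3$ members if $\pi_v=0$.*

*Proof.* Let $F$ be the facet, defined by $\pi x+\mu y\le\alpha$. Take $\tau$ in the relative interior of the face $\tilde F=R\cap\Phi^{-1}(F)$ of $R$. Then $D$ is the direction space of $F$, so $D^\perp$ is spanned by $(\pi,\mu)$.

**Claim 1: no block contains two roots.** Otherwise $\tau_u(0)-\tau_v(0)$ would be constant on $\tilde F$ for some $u\ne v$. By (4), the sum of the $y$-variables along the path between $u$ and $v$ would be constant on $F$. This contradicts $\pi\ne0$.

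By Lemma 2.2, $\pi$ therefore spans the solutions of the equations $\xi(K)=0$ of the free blocks.

Fix a free block $K$, and let $U$ be the set of vertices having a node in $K$. This set induces a subtree. The values of $\tau$ on a block are congruent modulo 1. After moving $\tau$ slightly on $K$, we may assume that no other block has the same residue as $K$.

Take $\lceil\tau-\theta\rceil$ for $\theta$ just below and just above this residue. Rounding preserves tight links, so these two integral timetables lie in $\tilde F$. They differ by one on $K$ and agree elsewhere. Their images are feasible solutions $(x,y),(x',y)\in F$ with

$$K=\{(v,j):x_v<j\le x'_v\}.$$

**Claim 2: if $(x'',y)\in F$ is feasible, then $[x''_v\ge j]$ is the same for all $(v,j)\in K$.** Lift $(x,y)$ and $(x'',y)$ to integral timetables with the same values at the roots. Both lie in $\tilde F$, so their difference is constant on $K$. Since $[x_v\ge j]=0$ on $K$, the claim follows.

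**Claim 3: $x'=x+\mathbf 1_U$.** The vectors

$$\min(x',x+\mathbf 1)=x+\mathbf 1_U\qquad\text{and}\qquad\max(x,x'-\mathbf 1)=x'-\mathbf 1_U$$

lie between $x$ and $x'$. They induce the orientation $y$, because coordinatewise minima and maxima preserve common strict inequalities. Their sum is $x+x'$, so both give points of $F$. Claim 2 for $x+\mathbf 1_U$ shows that $K$ contains no node $(v,j)$ with $x_v+2\le j\le x'_v$.

In particular, $\xi(K)=\xi(U)$ for every $\xi$, and $\pi(U)=0$.

**Claim 4: let $|U|\ge2$. If $(v,1)\in K$ then $\pi_v>0$, and if $(v,k-1)\in K$ then $\pi_v<0$.** For a neighbor $w\in U$ of $v$, let $W_w$ be the component of $T[U]-vw$ containing $w$. Suppose that $x_w>x_v$. Then $x+\mathbf 1_{W_w}$ is a coloring with orientation $y$, since on each edge other than $vw$ it agrees with $x$ or with $x'$. By Claim 2 it does not give a point of $F$, so $\pi(W_w)<0$. If $x_w<x_v$, the same argument applied to $U\setminus W_w$ gives $\pi(W_w)>0$.

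If $(v,1)\in K$, then $x_v=0$, and the first case holds for every $w$. If $(v,k-1)\in K$, then $x'_v=k-1$, and the second case holds for every $w$. The claim follows from $\pi_v=-\sum_w\pi(W_w)$.

Let $\mathcal S$ consist of the sets $U$ with $|U|\ge2$, one for each such free block. A free block with $U=\{v\}$ forces $\pi_v=0$, so its equation is implied by the support condition. This proves i. Each vertex has $k-1$ nodes other than its root. Claim 4 excludes at least one of them from the blocks counted in $\mathcal S$, and excludes two if $\pi_v=0$. This proves ii. □

**Proposition 3.2.** *Every color vector $\pi$ of $P_{\rm col}(T,C)$ satisfies $\|\pi\|_\infty\le(k-2)^{(n-1)/2}$. If $T$ is a path, then $\|\pi\|_\infty=1$.*

*Proof.* Let $s=|\operatorname{supp}\pi|$, and assume $s\ge2$, the other case being trivial. Restrict the equations of Lemma 3.1 to $\operatorname{supp}\pi$ and select $s-1$ independent ones. By Cramer's rule, $\|\pi\|_\infty$ is at most the largest absolute value of a maximal minor of this 0/1 matrix. Each column has at most $k-2$ ones, so Hadamard's inequality gives the bound. For a path, the ones in each row are consecutive, so the matrix is totally unimodular. □

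### 3.2. At most five colors

**Theorem 3.3.** *Every color vector $\pi$ of $P_{\rm col}(T,C)$ satisfies $\|\pi\|_\infty\le1$ if $k\le4$, and $\|\pi\|_\infty\le2$ if $k=5$.*

*Proof.* Take $\mathcal S$ from Lemma 3.1, and let $\mathcal S_v$ be the subfamily of members containing $v$. Then $|\mathcal S_v|\le3$, with equality only if $k=5$ and $\pi_v\ne0$. As the entries of $\pi$ are coprime, it suffices to find a nonzero integer vector $\xi$ that satisfies the conditions of Lemma 3.1.i and the claimed bound.

If $\pi_v\ne0$ and $\mathcal S_v=\emptyset$, take $\xi=e_v$. If three members contain both ends of an edge $vw$, take $\xi=e_v-e_w$. Assume that neither case occurs.

For an edge $vw$, let $T_{vw}$ be the component of $T-vw$ containing $w$. Define $g_{vw}\in\mathbb R^{\mathcal S}$ by $g_{vw}(U)=\pi(U\cap T_{vw})$ if $v,w\in U$, and $g_{vw}(U)=0$ otherwise. This vector has at most two nonzero entries. Moreover, $g_{wv}=-g_{vw}$, and

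$$\pi_v\mathbf 1_{\mathcal S_v}+\sum_{w\in N(v)}g_{vw}=0. \tag{6}$$

The *pieces* of a vector $g$ are the nonzero vectors among $\mathbf 1_{\{g\ge t\}}$ and $-\mathbf 1_{\{g\le-t\}}$, for $t>0$. Every vector is a positive combination of all its pieces.

**Claim: let $\gamma_{vw}$ be a piece of $g_{vw}$. For each other neighbor $u$ of $v$ we can choose $\gamma_{vu}$, equal to zero or to a piece of $g_{vu}$, so that**

$$\xi_v\mathbf 1_{\mathcal S_v}+\sum_{u\in N(v)}\gamma_{vu}=0 \tag{7}$$

**for an integer $\xi_v$. Here $\xi_v\in\{0,\operatorname{sign}\pi_v\}$ if $|\mathcal S_v|\le2$, and $|\xi_v|\le2$ if $|\mathcal S_v|=3$.**

View the terms of (6) in $\mathbb R^3$, padding with zeros if $|\mathcal S_v|<3$, and project orthogonally along $(1,1,1)$. If $|\mathcal S_v|=3$, the first term projects to zero and we discard it. Every remaining term has at most two nonzero entries, so its pieces project to vertices of one regular hexagon centered at the origin. Up to sign and renaming of coordinates, two different pieces of one term are $e_1,e_1+e_2$ or $e_1,-e_2$. In both cases their projections form an angle of $60^\circ$.

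By (6), a positive combination of all the projected pieces vanishes. Measure angles from the projection of $\gamma_{vw}$. Either some piece lies at $180^\circ$, or there are pieces at both $120^\circ$ and $240^\circ$. Otherwise all pieces would lie in a closed half-plane through the origin, with the projection of $\gamma_{vw}$ in its interior.

We thus obtain two or three pieces, including $\gamma_{vw}$, whose sum is a multiple of $(1,1,1)$. Their angles show that they come from different terms. If $|\mathcal S_v|\le2$, the sum has a zero coordinate and hence vanishes. We then put $\xi_v=\operatorname{sign}\pi_v$ if the piece of the first term was selected, and $\xi_v=0$ otherwise. If $|\mathcal S_v|=3$, write the sum as $-\xi_v(1,1,1)$. Its $\ell_1$-norm is at most 6, so $|\xi_v|\le2$. This proves the claim.

By (6) at a vertex in the support of $\pi$, some $g_{vw}$ is nonzero. Choose a piece $\gamma_{vw}$ of it, put $\gamma_{wv}=-\gamma_{vw}$, and apply the claim at $v$ and at $w$. Whenever a new piece $\gamma_{uu'}$ is selected, put $\gamma_{u'u}=-\gamma_{uu'}$, which is a piece of $g_{u'u}$, and apply the claim at $u'$. The process moves away from $vw$, so it visits each vertex at most once. Set all remaining $\xi$ and $\gamma$ to zero.

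Now (7) holds at every vertex, and $\operatorname{supp}\xi\subseteq\operatorname{supp}\pi$. Summing coordinate $U$ of (7) over the vertices of $U$ gives $\xi(U)=0$. If $\gamma_{vw}(U)\neq0$, summing it over $U\cap T_{vw}$ gives $\xi(U\cap T_{vw})=\gamma_{vw}(U)$. Hence $\xi\ne0$. □

## 4. Layered inequalities

We now give a procedure that turns a system of balance equations on a tree into a facet.

**Definition 4.1.** *Let $r\ge2$. An* $r$-scheme *is a tree $H$ whose vertices are divided into a set $A$ of* sources *and a set $B$ of pairwise nonadjacent* sinks. *Each vertex $v$ has a weight $a_v>0$. Each source $u$ has a vector $f_{uw}\in\mathbb R^r$ for every neighbor $w$, subject to the following conditions.*

*i. If $w$ is a sink, then $f_{uw}\ge0$.*

*ii. If $w$ is a source, then $uw$ is called an* exchange edge. *It has an index $i\in\{1,\dots,r-2\}$ and numbers $s_{uw},s_{wu}>0$ with*

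$$f_{uw}=s_{uw}e_i-s_{wu}e_{i+1},\qquad f_{wu}=s_{wu}e_i-s_{uw}e_{i+1}.$$

*iii. There are nonempty sets $J_v\subseteq\{1,\dots,r\}$, $v\in B$, such that*

$$\sum_{w\in N(u)}f_{uw}=a_u\mathbf 1\quad(u\in A),\qquad\sum_{u\in N(v)}f_{uv}=a_v\mathbf 1_{J_v}\quad(v\in B). \tag{8}$$

*Regard the weights, the numbers $s_{uw}$, and the nonzero entries of the vectors in i as real unknowns. The scheme is* rigid *if the solution space of (8) has dimension one.*

Let $\hat H$ be obtained from $H$ by attaching to every sink $v$ a *tail* $v=v_0,v_1,\dots,v_r$, that is, a path with $r$ new vertices. Put $I_v=\{0,\dots,r-1\}\setminus J_v$, and call the sink $v$ *short* if $r\notin J_v$.

Let $k\ge r+2$. For a source $u$ and an adjacent sink $v$, put $f_{uv}(j)=f_{uv}(r)$ for $r<j\le k-2$, and $s_{uv}=\sum_{j=1}^{k-2}f_{uv}(j)$. Vectors of exchange edges vanish in coordinate $r$. Hence every source $u$ has an adjacent sink $\sigma(u)$ with $f_{u\sigma(u)}(r)>0$, and this sink is not short.

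**Definition 4.2.** *The* layered inequality *of the scheme is*

$$\sum_{u\in A}a_ux_u-\sum_{v\in B}a_vx_v\le\sum_{u\in A}\Big(a_uy_{\sigma(u)u}+\sum_{w\in N(u)}s_{uw}y_{wu}\Big)+\sum_{v\in B}a_v\sum_{j\in I_v}\Big(\sum_{l=0}^jy_{v_lv_{l+1}}-1\Big). \tag{9}$$

The sums along the tails are borrowed from the spiral inequalities of [2].

**Proposition 4.1.** *If $k\ge r+2$, then (9) is valid for $P_{\rm col}(\hat H,C)$.*

*Proof.* Add the following inequalities, written in the form (5).

(a) The link $\langle u,v,j\rangle$ with multiplier $f_{uv}(j)$, for each source $u$, adjacent sink $v$, and $1\le j\le k-2$.

(b) The links $\langle u,w,i\rangle$ and $\langle w,u,i\rangle$ with multipliers $s_{uw}$ and $s_{wu}$, for each exchange edge $uw$ of index $i$.

(c) The link $\langle u,\sigma(u),k-1\rangle$ with multiplier $a_u$, for each source $u$.

(d) The links $\langle v_{l+1},v_l,j-l\rangle$, $0\le l\le j$, with multiplier $a_v$, for each sink $v$ and $j\in I_v$. Their left-hand sides telescope to $z_{v,j+1}-1+\sum_{l=0}^jy_{v_lv_{l+1}}$.

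(e) The inequality $\sum_{j=r+1}^{k-1}z_{v,j}\ge0$ with multiplier $a_v$, for each short sink $v$. It is a positive combination of the links (2) with $r+1\le j\le k-1$.

By (8), the total coefficient of $z_{v,j}$, for $1\le j\le k-1$, is $-a_v$ if $v$ is a source and $a_v$ if $v$ is a sink. It is zero at the new tail vertices. By (4), the sum is exactly (9), and Lemma 2.1 gives validity. □

**Theorem 4.2.** *If the $r$-scheme is rigid and $k\ge r+2$, then (9) defines a facet of $P_{\rm col}(\hat H,C)$.*

*Proof.* Let $L$ be the set of links with a positive multiplier in the preceding proof. Choose $\delta_{uv}=0$ when $u$ is a source and $v$ is a sink, and choose $\delta_{v_{l+1}v_l}=0$ on the tails.

**Claim 1: some timetable $\tau$ has $L$ as its set of tight links.** Each $\tau_v$ must be strictly increasing, except that a short sink must have $\tau_v(r+1)=\dots=\tau_v(k)$, and likewise in every period. Two functions with the same pattern of equalities differ by composition with an increasing bijection $\psi$ of $\mathbb R$ satisfying $\psi(t+1)=\psi(t)+1$. Applying $\psi$ at both ends of an edge preserves (2), (3), and their tightness. Solutions for single edges can therefore be glued one at a time along the tree $\hat H$.

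It remains to treat one edge $uv$, named so that $\delta_{uv}=0$. Then $u$ is not a sink, and we set $\tau_u(j)=j/k$. The links $\langle v,u,j+1\rangle$ and $\langle u,v,j\rangle$ become the lower and the upper bound in

$$j+2-k\le k\,\tau_v(j+1)\le j. \tag{10}$$

Suppose that $uv$ is not an exchange edge. Then its links in $L$ are $\langle u,v,j\rangle$ for $j$ in some set $M\subseteq\{0,\dots,k-1\}$. If $v$ is a short sink, then $M\subseteq\{0,\dots,r-1\}$. For $0\le j\le k-1$, put

$$k\,\tau_v(j+1)=\begin{cases}\min(j,r)-\frac12[j\notin M]&\text{if $v$ is a short sink,}\\ j-\frac12[j\notin M]&\text{otherwise.}\end{cases}$$

This function has the required pattern of equalities. The upper bound in (10) holds, and it is tight exactly on $M$. The lower bound is strict, since $k\ge3$ and $r\ge2$.

If $uv$ is an exchange edge of index $i$, put

$$k\,\tau_v(i+1+t)=i+\frac{t}{k-1}\qquad(0\le t\le k-1).$$

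This function is strictly increasing and satisfies (10). The upper bound is tight only for $t=0$, and the lower bound only for $t=k-1$. These are the links $\langle u,v,i\rangle$ and $\langle v,u,i\rangle$, as required.

**Claim 2: no block of $\tau$ contains two roots, and the links of types (a) and (b) in $L$ lie in free blocks.** These links meet only the nodes $(u,j)$ of sources and the nodes $(v,j+1)$ of sinks with $\min(j,r)\in J_v$, where $1\le j\le k-2$. None of these nodes is a root or meets a link of type (c), (d) or (e).

The links of type (c) form stars centered at roots of sinks that are not short. Those of type (d) form one path from $(v_{j+1},0)$ to $(v,j+1)$ for each $j\in I_v$. Those of type (e) form one path from $(v,r+1)$ to the root of each short sink $v$. These stars and paths are pairwise disjoint, and each contains exactly one root.

**Claim 3: the equations $\xi(K)=0$ of the free blocks have a solution space of dimension at most one.** Let $\xi$ be a solution. Each node $(v_l,k-1)$ with $l\ge1$ is a block by itself, so $\xi$ vanishes at the new tail vertices.

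Direct each link $\langle u,v,j\rangle$ from $(u,j)$ to $(v,j+1)$. A free block $K$ is connected and has $\xi(K)=0$. It therefore carries a real flow, of unrestricted sign, with net outflow $\xi_v$ at each of its nodes $(v,j)$. Take the flow values on the links of types (a) and (b) with $j\le r$. Together with the weights $\xi_u$ at sources and $-\xi_v$ at sinks, they solve (8). The claim follows from rigidity.

By Lemma 2.2, $D$ has codimension at most one. The smallest face of $R$ containing $\tau$ maps into the face defined by (9), so the latter has codimension at most one. It is a proper face because the polytope is full-dimensional. □

## 5. Facets with large color coefficients

Below, a *leaf* is a sink of degree one in $H$. By (8), all nonzero entries of the vector on its edge equal its weight, so a leaf contributes a single parameter.

### 5.1. Exponential growth

*Proof of Theorem 1.1.* The upper bounds are Proposition 3.2 and Theorem 3.3. Also $\Lambda(n,k)\ge1$, since the polytope is bounded and so some facet involves a color variable.

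For $k=5$, take the 3-scheme with one source of weight 2 and three leaves with vectors $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Equations (8) force the three leaf weights to be equal, so the scheme is rigid. Its tree $\hat H$ has 13 vertices, and Theorem 4.2 gives the coefficient 2.

For $k\ge6$, take a path $w_0,u_1,w_1,\dots,u_m,w_m$ with sinks $w_i$ and sources $u_i$, and add two leaves at each $u_i$. With $t=2^{i-1}$, give $u_i$ the vectors

$$(t,t,0,0),\qquad(t,0,t,0),\qquad(0,t,t,0),\qquad(0,0,0,2t)$$

towards $w_{i-1}$, its two leaves, and $w_i$, respectively. This is a 4-scheme in which $u_i$ and $w_i$ have weight $2^i$.

In any solution of (8), each unknown entry equals the weight of its sink. The equations at $u_i$ then force its two leaves to have the weight of $w_{i-1}$, and force $u_i$ and $w_i$ to have twice that weight. Hence the scheme is rigid. The tree $\hat H$ has $m+5(3m+1)=16m+5$ vertices, and the color vector of (9) has the entries $-1$ and $2^m$. □

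**Corollary 5.1.** *There is a tree with 21 vertices whose polytope has, for every $k\ge6$, a facet that is defined neither by an ASPI nor by the reflection of one in the center of the polytope. This holds even if vertices may repeat in an ASPI.*

*Proof.* For $m=1$, the color vector above has the nonzero entries $2,-1,-1,-1,-2$. The entries of any nonzero integer multiple of it have a sum of absolute value at least 3. The color coefficients of an ASPI or its reflection are integers with sum $0$ or $\pm1$. □

### 5.2. Arbitrary coefficients

Exchange edges allow a scheme to transmit two numbers at once, which we use to carry out binary arithmetic. Let $r=4$. We say that an exchange edge of index 1 *carries $(p,q)$ to $u$* if its vector at $u$ is $(p,-q,0,0)$. Its vector at the other end is then $(q,-p,0,0)$. We use three kinds of components.

A *starter* of value $t$ is a source of weight $t$ with an exchange edge and two leaves. Their vectors are

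$$(t,-t,0,0),\qquad(0,t,t,0),\qquad(0,t,0,t).$$

Coordinates 1, 3, 4 and 2 of (8), in this order, determine all unknowns of the starter from its weight. Its exchange edge carries $(t,t)$ to the other end.

A *terminal* receives $(p,q)$. It is a source of weight $p$ with two leaves, whose vectors are $(0,p+q,0,0)$ and $(0,0,p,p)$. All its unknowns are determined by $(p,q)$.

A *stage* is a path $u_1,w_1,u_2,u_3,w_2,u_4$ with sources $u_i$ and sinks $w_i$, where $u_2u_3$ is an exchange edge of index 2. It receives $(p,q)$ at $u_1$, and an exchange edge at $u_4$ carries $(P,Q)$ to the next component. An *adding* stage has $(P,Q)=(p+q,q)$, and a *doubling* stage has $(P,Q)=(p,2q)$. Each source has one side neighbor. This is a leaf, except that the side neighbor of $u_2$ in a doubling stage is a starter of value $q$. The vectors are as follows.

| Source | Weight | Left edge | Side edge | Right edge |
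|---|---|---|---|---|
| $u_1$ | $p$ | $(p,-q,0,0)$ | $(0,0,p,0)$ | $(0,p+q,0,p)$ |
| $u_2$, adding | $q$ | $(0,0,p+q,q)$ | $(q,0,q,0)$ | $(0,Q,-P,0)$ |
| $u_2$, doubling | $q$ | $(0,0,p+q,q)$ | $(q,-q,0,0)$ | $(0,Q,-P,0)$ |
| $u_3$ | $P$ | $(0,P,-Q,0)$ | $(P,0,0,0)$ | $(0,0,P+Q,P)$ |
| $u_4$ | $Q$ | $(0,P+Q,0,Q)$ | $(0,0,Q,0)$ | $(Q,-P,0,0)$ |

The sinks $w_1$ and $w_2$ have weights $p+q$ and $P+Q$, and $J_{w_1}=J_{w_2}=\{2,3,4\}$.

**Lemma 5.2.** *For $p,q>0$, both kinds of stages satisfy the conditions of Definition 4.1. Equations (8) determine all unknowns of a stage from the two numbers it receives.*

*Proof.* In each row, the three vectors sum to the weight times $\mathbf 1$. At each of $w_1$ and $w_2$, the two vectors sum to the weight times $(0,1,1,1)$. The sign conditions and the form of the exchange edges can be read from the table.

For uniqueness, proceed from left to right. At $u_1,u_2,u_3,u_4$, the weight equals coordinate $1,4,2,4$, respectively, of the left vector. Coordinate $3,1,1,3$, respectively, then determines the single parameter of the side leaf or starter. The right vector follows by subtraction. At $w_1$ and $w_2$, the weight equals coordinate 2 and coordinate 3, respectively, of the vector on the left edge. The vector on the right edge again follows by subtraction. □

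*Proof of Theorem 1.2.* For an integer $N\ge1$, let $\ell=\lfloor\log_2N\rfloor$ and write $N-1=\sum_{j=0}^{\ell}\varepsilon_j2^j$ with $\varepsilon_j\in\{0,1\}$. Build a chain that begins with a starter of value 1. For $j=0,\dots,\ell$, append an adding stage if $\varepsilon_j=1$, and then append a doubling stage in either case. End with a terminal.

The terminal receives $(N,2^{\ell+1})$, so it contains a source and a leaf of weight $N$. The chain is a 4-scheme with integer weights and $O(1+\log N)$ vertices. It is rigid by Lemma 5.2.

Build one chain for each $N_i=\max(1,|b_i|)$. In chain $i$, the side leaf of the first $u_1$ has the vector $(0,0,1,0)$. For $i<m$, identify it with the leaf of the initial starter of chain $i+1$ that has the vector $(0,1,0,1)$. The merged sink $v$ has weight 1 and $J_v=\{2,3,4\}$. Its equations force the two chains to have the same scale. The result is therefore a rigid 4-scheme $H$.

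Sources have degree three in $H$ and sinks have degree at most two. Hence $T=\hat H$ has maximum degree three, and it has the stated size. By Theorem 4.2, inequality (9) defines a facet of $P_{\rm col}(T,C)$ for every $k\ge6$. Its color coefficients are integers and include 1, so they form its color vector.

In the terminal of chain $i$, the source has coefficient $N_i$ and one leaf has coefficient $-N_i$. The new vertices on the tail of that leaf have coefficient 0. Choose $t_i$ among these vertices according to the sign of $b_i$. □

## 6. Final remarks

With six or more colors, any complete description for trees in the variables $(x,y)$ must contain inequalities with arbitrary, and exponentially large, color coefficients. This is an effect of projection. By Lemma 2.1, the same polytopes are images of polyhedra defined by $O(nk)$ difference constraints, so our results do not obstruct efficient optimization or separation.

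Our results do not decide the conjecture of [2] for paths. Proposition 3.2 shows that it cannot fail there because of the size of the color coefficients. Also, the bounds in Theorem 1.1.iii determine the order of $\log\Lambda(n,k)$ only for fixed $k$. We do not know whether $\Lambda(n,k)=2^{O(n)}$ holds uniformly in $k$.
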